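\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Med}{Med}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title[Sharp variance bounds and the limits of transport]{Sharp Variance Bounds from Conditional $L^p$ Norms, $1\le p\le 2$, and the Limits of Coordinatewise Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tanguy obtained variance bounds for product measures by transporting a Poincar\'e inequality coordinate by coordinate, and observed that they are not comparable with Talagrand's $L^1$--$L^2$ inequality. We determine how far bounds of both kinds can be improved. For every product measure on $\R^n$, we bound the variance in terms of the $L^p$ norms, $1\le p\le2$, of each partial derivative conditioned on its own coordinate. For identically distributed coordinates, and any common bound on these conditional norms, we construct functions that attain the inequality up to a universal factor as $n\to\infty$. Up to this factor, it is therefore the smallest dimension-free bound that is a sum over coordinates of a monotone functional of these norms. The median of $n$ independent standard Gaussian variables has variance of order $1/n$. We show that the best bound on it from coordinatewise transport has order $n^{-1/2}$, and that the best bound in the above class has order $n^{-1/2}/\log n$.
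\end{abstract}
\maketitle

\section{Introduction}

We begin with two ways of improving the Poincar\'e inequality for the standard Gaussian measure $\gamma_n$. Both are used to prove superconcentration (cf. \cite{Cha}). The first is Talagrand's inequality \cite{Tal,CEL},
\begin{equation}\label{eq.tal}
\Var_{\gamma_n}(f)\le C\sum_{i=1}^n\frac{\|\partial_if\|_2^2}{1+\log(\|\partial_if\|_2/\|\partial_if\|_1)}.
\end{equation}
The second is the transport method of Tanguy \cite[Theorem 1.1]{Tan}. Suppose that a measure $\nu$ on the line has Poincar\'e constant $C_\nu$, and that the increasing map $t$ pushes $\nu$ to $\mu$. Then, for $X$ with law $\mu^n$,
\begin{equation}\label{eq.tan}
\Var f(X)\le\sum_{i=1}^n\E\big[w(X_i)\,\partial_if(X)^2\big],\qquad w=C_\nu\,(t'\circ t^{-1})^2.
\end{equation}
For Gaussian $\mu$ and symmetric exponential $\nu$, one has $w(x)\le C(1+|x|)^{-2}$.

Inequality \eqref{eq.tal} gains when $\partial_if$ lives on a rare event, and \eqref{eq.tan} gains when it lives where $X_i$ is suitably placed. Both give the correct order $1/\log n$ for the Gaussian maximum. It is observed in \cite[Section 4.2]{Tan} that the two Gaussian bounds are not comparable. That paper also asserts that transport gives the order $1/n$ for the median, and suggests that hypercontractivity cannot.

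In this note we find the best common improvement of \eqref{eq.tal} and \eqref{eq.tan}, in a sense made precise in Corollary \ref{cor.opt}. We then compute what each method can give for order statistics.

Here is the setting. For an arbitrary probability measure $\mu$ on $\R$, with distribution function $H$, put
\[
K(x,y)=H(x\wedge y)\big(1-H(x\vee y)\big),\qquad \ell(x,y)=\log_2\frac1{K(x,y)}\ge2 .
\]
A \emph{profile} is a family $N=(N_p)_{1\le p\le2}$ of functions of the form $N_p(x)=\|G_x\|_p$, where $(G_x)_{x\in\R}$ is a jointly measurable family of random variables. It is \emph{finite} if $N_2$ is finite everywhere. We write $N'\le N$ if, for Lebesgue-almost every $x$, $N'_p(x)\le N_p(x)$ for all $p$. Define
\begin{equation}\label{eq.theta}
\Theta_\mu(N)=\iint K(x,y)\,\ell(x,y)\int_{2-1/\ell(x,y)}^2N_p(x)N_p(y)\,dp\,dx\,dy .
\end{equation}
The integrand is zero where $K=0$, and $0\cdot\infty=0$.

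Let $X=(X_1,\dots,X_n)$ have independent coordinates, and let $f$ be locally Lipschitz. The $i$-th profile of $f$ consists of the $L^p$ norms of $\partial_if(X)$ given $X_i=x$:
\[
N^{f,i}_p(x)=\big\|\partial_if(X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_n)\big\|_p .
\]
We set $\partial_if=0$ where the derivative does not exist.

\begin{thm}\label{thm.upper}
Let $X_1,\dots,X_n$ be independent, with arbitrary laws $\mu_1,\dots,\mu_n$. For every locally Lipschitz $f$ with $f(X)\in L^2$,
\[
\Var f(X)\le\sum_{i=1}^n\Theta_{\mu_i}(N^{f,i}).
\]
\end{thm}

\begin{rem}
For a finite profile, let $r=N_2/N_1$, with $r=1$ where $N_1=0$. H\"older's inequality gives $N_p\le N_2\,r^{1-2/p}\le N_2\,r^{-(2-p)/2}$. Hence
\begin{equation}\label{eq.two}
\Theta_\mu(N)\le\iint K(x,y)N_2(x)N_2(y)\min\Big\{1,\frac{2\ell(x,y)}{\log\big(r(x)r(y)\big)}\Big\}\,dx\,dy .
\end{equation}
We will see in Proposition \ref{prop.transport} that the first term in the minimum already gives a bound at least as good as \eqref{eq.tan}, for every $\nu$ and with no loss in the constant.
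\end{rem}

Our main result is a converse. Let $X$ have law $\mu^n$. Denote by $V_n(N)$ the supremum of $\Var f(X)$ over all bounded, Lipschitz, coordinatewise non-decreasing $f:\R^n\to\R$ such that $N^{f,i}\le N$ for every $i$.

\begin{thm}\label{thm.lower}
There is a universal $c>0$ such that, for every probability measure $\mu$ on $\R$ and every finite profile $N$,
\[
\liminf_{n\to\infty}\frac{V_n(N)}n\ge c\,\Theta_\mu(N).
\]
Moreover, if $n\ge64$ and
\begin{equation}\label{eq.hyp}
N_2(x)\le2N_{2-64/n}(x)\quad\text{for all }x,
\end{equation}
then $c\,n\,\Theta_\mu(N)\le V_n(N)\le n\,\Theta_\mu(N)$.
\end{thm}

\begin{cor}\label{cor.opt}
Fix $\mu$. Let $\Psi$ be a non-decreasing functional on finite profiles such that $\Var_{\mu^n}(f)\le\sum_i\Psi(N^{f,i})$ for every $n$ and every bounded Lipschitz $f$. Then $\Psi(N)\ge c\,\Theta_\mu(N)$ for every finite profile $N$.
\end{cor}

Indeed, the assumption gives $V_n(N)\le n\Psi(N)$. The right-hand sides of \eqref{eq.tal} and \eqref{eq.tan} have this form. So does any coordinatewise bound that is monotone in weighted $L^p$ norms of $\partial_if$, $1\le p\le 2$, with weights depending on $X_i$.

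We illustrate these results with $X_{(k)}$, the $k$-th largest coordinate of a standard Gaussian vector.

\begin{thm}\label{thm.order}
Let $\mu=\gamma_1$, let $n$ exceed a universal constant, and let $1\le k\le(n+1)/2$. Put $L=\log((n+1)/k)$, and let $N$ be the profile of $X_{(k)}$.
\begin{enumerate}
\item For $f(X)=X_{(k)}$, the minimum over $\nu$ of the right-hand side of \eqref{eq.tan} has order $1/(\sqrt k\,L)$, whereas $\Var X_{(k)}\le C/(kL)$.
\item $V_n(N)$ and $n\Theta_\mu(N)$ both have order $1/(\sqrt k\,\log n)$.
\end{enumerate}
\end{thm}

\begin{rem}
Coordinatewise transport thus loses a factor of order at least $\sqrt k$, whatever measure is transported. In particular, the estimate $\Var(\Med)\le C/n$, although true, does not follow from \eqref{eq.tan} in the way asserted in \cite[Section 3.1.1]{Tan}. The term $\p(\Med\le\sqrt n)^{n/2}$ neglected there tends to $1$.
\end{rem}

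Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

\section{Tools and proofs of the main results}

\subsection{Basic facts}

Harris's inequality states that two non-decreasing, square-integrable functions of independent variables have non-negative covariance (cf. \cite{BLM}).

If $\xi$ has law $\mu$, then $K(x,y)=\Cov(1_{\xi>x},1_{\xi>y})$. This gives Hoeffding's formula: for Lipschitz $\phi$ with compactly supported derivative,
\begin{equation}\label{eq.hoeff}
\Var_\mu(\phi)=\iint K(x,y)\phi'(x)\phi'(y)\,dx\,dy .
\end{equation}

Consider countably many independent fair bits $\varepsilon_l\in\{0,1\}$, and write
\[
D_lF=\tfrac12\big(F|_{\varepsilon_l=1}-F|_{\varepsilon_l=0}\big).
\]
The noise operator $P_\rho$ keeps each bit with probability $\rho$ and otherwise resamples it, independently. It preserves positivity and monotonicity. For $F,G\in L^2$,
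\begin{equation}\label{eq.cov}
\Cov(F,G)=\sum_l\int_0^1\E[D_lF\,P_\rho D_lG]\,d\rho .
\end{equation}
Indeed, in the Walsh expansion a non-empty set $S$ receives the weight $\int_0^1|S|\rho^{|S|-1}d\rho=1$. We also use the two-function form of the Bonami--Beckner inequality (cf. \cite[Chapters 9 and 10]{OD}): for $F,G\ge0$ and $0\le\rho\le1$,
\begin{equation}\label{eq.bb}
\E[F\,P_\rho G]\le\|F\|_{1+\rho}\|G\|_{1+\rho}.
\end{equation}

\subsection{The variance bound}

We encode a variable $\xi$ of law $\mu$ by the binary digits of its quantile, as in \cite{BKKKL,DHS}. Let $U=\sum_{l\ge1}2^{-l}\varepsilon_l$ and $\xi=\inf\{x:H(x)\ge U\}$. Then $e_x=1_{U>H(x)}$ is a non-decreasing function of the bits, and $e_x=1_{\xi>x}$ whenever $0<U<1$.

\begin{lem}\label{lem.kernel}
The kernel $\kappa_\rho(x,y)=\sum_l\E[D_le_x\,P_\rho D_le_y]$ satisfies
\[
\int_0^1\kappa_\rho(x,y)\,d\rho=K(x,y),\qquad 0\le\kappa_\rho(x,y)\le K(x,y)\,\ell(x,y).
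\]
\end{lem}

\begin{proof}
The identity is \eqref{eq.cov}. Let $U^0\le U^1$ be the values of $U$ with $\varepsilon_l$ set to $0$ and to $1$. Then $2D_le_x$ is the indicator of $\{U^0\le H(x)<U^1\}$, so every term is non-negative. This event determines the first $l-1$ bits. The $l$-th term is therefore at most $2^{-l-1}$.

By symmetry we may assume $x\le y$. The function $2D_le_x$ is at most $1_{U^0\le H(x)}$, which is non-increasing and has mean at most $2H(x)$. The function $2D_le_y$ is at most $1_{U^1>H(y)}$, which is non-decreasing and has mean at most $2(1-H(y))$. By Harris's inequality, the $l$-th term is also at most $K=K(x,y)$.

This settles the case $K=0$. Otherwise write $\ell=a+s$, with $a$ an integer and $0\le s<1$. Since $2^s\le1+s$,
\[
\sum_{l\ge1}\min(K,2^{-l-1})=(a-1)K+2^{-a}=K(a-1+2^s)\le K\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.upper}]
Encode each $X_i$ by its own bits $(\varepsilon_{i,l})_{l\ge1}$, and put $F=f(X)$. Fix $i$. Let $G_x$ be the value of $|\partial_if|$ at $X$ with the $i$-th coordinate replaced by $x$, and let $e_x,K,\ell,\kappa_\rho$ refer to $X_i$. Integrating $\partial_if$ between the two values of $X_i$ gives, almost surely,
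\[
|D_{i,l}F|\le\int_\R(D_le_x)\,G_x\,dx .
\]
The two factors in the integral depend on disjoint sets of bits. By Tonelli's theorem and \eqref{eq.bb},
\begin{align*}
\sum_l\E[D_{i,l}F\,P_\rho D_{i,l}F]&\le\iint\kappa_\rho(x,y)\,\E[G_xP_\rho G_y]\,dx\,dy\\
&\le\iint\kappa_\rho(x,y)\,N^{f,i}_{1+\rho}(x)N^{f,i}_{1+\rho}(y)\,dx\,dy .
\end{align*}

Fix $x,y$ with $K>0$. Lemma \ref{lem.kernel} gives $\int_s^1\kappa_\rho\,d\rho\le K\ell\min(1-s,1/\ell)$ for every $s\in[0,1]$. Decomposing into level sets, we obtain, for every non-decreasing $g:[0,1]\to[0,\infty]$,
\[
\int_0^1\kappa_\rho\,g(\rho)\,d\rho\le K\ell\int_{1-1/\ell}^1g(\rho)\,d\rho .
\]
Apply this to $g(\rho)=N^{f,i}_{1+\rho}(x)N^{f,i}_{1+\rho}(y)$. The bits of $X_i$ then contribute at most $\Theta_{\mu_i}(N^{f,i})$ to the formula \eqref{eq.cov} for $\Var F$.
\end{proof}

\subsection{The lower bound}

Put $v=\min(H,1-H)$ and
\[
A_m=\{x:2^{-m-1}<v(x)\le2^{-m}\},\qquad m\ge1 .
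\]
The extremal functions are sums of the following products.

\begin{lem}\label{lem.block}
Let $m,d\ge1$. Let $\delta\ge0$ be a bounded measurable function that vanishes outside a bounded subset of $A_m$. There is a bounded, Lipschitz, non-decreasing $F:\R^d\to\R$ such that, under $\mu^d$, for almost every $x$ and all $i,p$,
\[
N^{F,i}_p(x)\le\delta(x)\,2^{-m(d-1)(1/p-1/2)},\qquad \Var F\ge\frac{2^{-m}}{16}\Big(\int\delta\Big)^2 .
\]
\end{lem}

\begin{proof}
We may assume $\Delta=\int\delta>0$. Suppose first that $\delta_+=\delta1_{H\ge1/2}$ has integral at least $\Delta/2$. Set $h(x)=\int_{-\infty}^x\delta_+$ and $\sigma=\|h\|_{L^2(\mu)}$. Then $\mu(h\ne0)\le2^{-m}$, and
\[
\sigma^2=\iint\delta_+(x)\delta_+(y)\big(1-H(x\vee y)\big)\,dx\,dy\ge2^{-m}\Delta^2/8 .
\]
Take $F(x)=\sigma^{1-d}h(x_1)\cdots h(x_d)$. Its profiles equal $\delta_+(x)(\|h\|_p/\sigma)^{d-1}$, and H\"older's inequality gives $\|h\|_p\le2^{-m(1/p-1/2)}\sigma$. Moreover,
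\[
\Var F=\sigma^2\big(1-(\|h\|_1/\sigma)^{2d}\big)\ge\sigma^2/2 .
\]
In the other case, take $h(x)=\int_x^\infty\delta1_{H<1/2}$ and $F(x)=-\sigma^{1-d}h(x_1)\cdots h(x_d)$. The same computation applies, with $H(x\wedge y)$ in the formula for $\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
The upper bound is Theorem \ref{thm.upper}. Since $N$ is finite, the sets $B_n=\{N_2\le2N_{2-64/n}\}$ increase to $\R$. The first assertion therefore follows from the second, applied to $N1_{B_n}$, by monotone convergence.

Assume then \eqref{eq.hyp}. By monotone convergence again, we may assume that $N_2$ is bounded and vanishes outside a bounded subset of finitely many $A_m$. It is convenient to write
\[
N(x,\theta)=N_p(x),\qquad \theta=2/p-1\in[0,1].
\]
For each $x$, this function of $\theta$ is non-increasing. By H\"older's inequality it is either identically zero, or positive and log-convex. Put $\theta_{m,j}=2^{-j}/(4m)$ for $j\ge0$.

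\smallskip
\emph{Step 1: discretization.} We claim that
\begin{equation}\label{eq.disc}
\Theta_\mu(N)\le C\sum_{m\ge1}\sum_{j\ge0}2^{-m-j}\Big(\int_{A_m}N(x,\theta_{m,j})\,dx\Big)^2 .
\end{equation}
Let $x\in A_m$, $y\in A_{m'}$ and $M=\max(m,m')$. Since $K(x,y)\le\min(v(x),v(y))$, we have $\ell\ge\max(M,2)$, and hence $K\ell=\ell2^{-\ell}\le M2^{-M}$. Set
\[
S_m(s)=\int_{A_m}N_{2-s}(x)\,dx,\qquad E_m=m2^{-m}\int_0^{1/m}S_m(s)^2\,ds .
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\Theta_\mu(N)&\le\sum_{m,m'}M2^{-M}\int_0^{1/M}S_m(s)S_{m'}(s)\,ds\\
&\le\sum_{m,m'}\sqrt{1+|m-m'|}\;2^{-|m-m'|/2}\sqrt{E_mE_{m'}}\le C\sum_mE_m .
\end{align*}
If $2^{-j-1}/m\le s\le2^{-j}/m$, then $N_{2-s}(x)\le N(x,s/2)\le N(x,\theta_{m,j})$. This proves \eqref{eq.disc}.

\smallskip
\emph{Step 2: splitting the profile into scales.} Let $J\ge0$ satisfy $2^{J+6}\le n<2^{J+7}$. Fix $x\in A_m$, and omit $x$ and $m$ from the notation. Since $\theta_J<32/n$, hypothesis \eqref{eq.hyp} gives $N(0)\le2N(\theta_J)$.

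Call $j\in\{0,\dots,J\}$ \emph{good} if $N(\theta_{j+1})\le2N(\theta_j)$. In particular $J$ is good. For good $j$, let $\delta_j=N(\theta_j)-N(\theta_{j'})$, where $j'$ is the preceding good index; the second term is omitted if there is none. For all other $j$, let $\delta_j=0$. Then $\delta_j\ge0$ and $\sum_{l\le j}\delta_l\le N(\theta_j)$, with equality for good $j$. We claim that
\begin{align}
N(\theta_j)&\le2\sum_{l=0}^J2^{-(l-j)_+}\delta_l&&(j\ge0),\label{eq.a}\\
\sum_{l=0}^J\delta_l\,16^{-\theta/\theta_l}&\le2N(\theta)&&(0\le\theta\le1).\label{eq.b}
\end{align}

For $j\le J$, let $j^+$ be the first good index not smaller than $j$. The indices from $j$ to $j^+-1$ are not good, so
\[
N(\theta_j)\le2^{-(j^+-j)}N(\theta_{j^+})=2^{-(j^+-j)}\sum_{l\le j^+}\delta_l .
\]
For $j>J$, we have $N(\theta_j)\le2N(\theta_J)=2\sum_l\delta_l$. This proves \eqref{eq.a}.

In \eqref{eq.b}, the indices with $\theta_l\ge\theta$ contribute at most $N(\theta)$. Let $l$ be good with $\theta_l<\theta$. Convexity of $\log N$ at the three points $\theta_l/2<\theta_l<\theta$ gives
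\[
\delta_l\le N(\theta_l)\le4^{\theta/\theta_l}N(\theta).
\]
These indices contribute at most $N(\theta)\sum_{a\ge0}4^{-2^a}\le N(\theta)$. This proves \eqref{eq.b}.

\smallskip
\emph{Step 3: the construction.} As $x$ ranges over $A_m$, Step 2 defines measurable functions $\delta_{m,l}(x)$. Extend them by zero outside $A_m$, and let $\Delta_{m,l}$ be their integrals. Integrating \eqref{eq.a} gives
\[
2^{-j/2}\int_{A_m}N(x,\theta_{m,j})\,dx\le2\sum_{l=0}^J2^{-|l-j|/2}\,2^{-l/2}\Delta_{m,l}.
\]
Young's convolution inequality and \eqref{eq.disc} now yield
\begin{equation}\label{eq.sum}
\Theta_\mu(N)\le C\sum_{m}\sum_{l=0}^J2^{-m-l}\Delta_{m,l}^2 .
\end{equation}

Let $d_l=2^{l+6}\le n$, and let $F_{m,l}$ be given by Lemma \ref{lem.block} for $\delta_{m,l}$ and $d_l$. Since $m(d_l-1)/2\ge4/\theta_{m,l}$, its profiles are at most $\delta_{m,l}(x)\,16^{-\theta/\theta_{m,l}}$. Choose a family $\mathcal B_l$ of $\lfloor n/d_l\rfloor$ disjoint subsets of $\{1,\dots,n\}$, each of size $d_l$, and define
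\[
f(x)=\frac12\sum_m\sum_{l=0}^J\sum_{B\in\mathcal B_l}F_{m,l}\big((x_i)_{i\in B}\big).
\]
Only finitely many terms are non-zero, so $f$ is bounded, Lipschitz and non-decreasing.

For almost every $x_i\in A_m$, only the terms with this $m$ contribute to $\partial_if$, with at most one block for each $l$. The triangle inequality in $L^p$ and \eqref{eq.b} give $N^{f,i}\le N$. All the terms are non-decreasing, so Harris's inequality gives
\[
\Var f(X)\ge\frac14\sum_{m}\sum_{l=0}^J\frac n{2d_l}\cdot\frac{2^{-m}\Delta_{m,l}^2}{16}.
\]
By \eqref{eq.sum}, this is at least $c\,n\,\Theta_\mu(N)$.
\end{proof}

\begin{rem}
A restriction such as \eqref{eq.hyp} is needed in a fixed dimension. Let $\mu$ be uniform on $\{0,1\}$, and let $N_p=r^{1-2/p}$ with $r\ge2$ constant. Then $\Theta_\mu(N)\asymp1/\log r$, and \eqref{eq.hyp} holds for $r\le e^{cn}$. On the other hand, every $f$ satisfies $N_2^{f,i}\le2^{n/2}N_1^{f,i}$. Thus $V_n(N)\le n2^nr^{-2}$, and the lower bound fails for $r=2^n$ and large $n$.
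\end{rem}

\section{Applications}

\subsection{The best measure to transport}

For $b\ge0$, put
\[
\Gamma_\mu(b)=\iint K(x,y)b(x)b(y)\,dx\,dy .
\]
Then $\Theta_\mu(N)\le\Gamma_\mu(N_2)$. The $i$-th term of \eqref{eq.tan} is $\int wb^2d\mu$ with $b=N_2^{f,i}$.

\begin{prop}\label{prop.transport}
Let $\mu$ have a continuous positive density $h$ on $\R$, and let $b\ge0$ be measurable. Every weight $w$ in \eqref{eq.tan} satisfies $\int wb^2d\mu\ge\Gamma_\mu(b)$. If $b$ is continuous and positive and $\Gamma_\mu(b)<\infty$, then equality holds for some $\nu$ with a continuous positive density on an interval.
\end{prop}

\begin{proof}
Apply \eqref{eq.tan} in dimension one to a primitive of $\min(b,R)1_{[-R,R]}$. Formula \eqref{eq.hoeff} gives the inequality as $R\to\infty$.

For equality we use a classical weight (cf. \cite{CW,Sau}),
\[
w(x)=\frac1{h(x)b(x)}\int K(x,y)b(y)\,dy .
\]
The integral equals $(1-H(x))\int_{-\infty}^xHb+H(x)\int_x^\infty(1-H)b$, which is finite because $\Gamma_\mu(b)$ is. So $w$ is continuous and positive, and $\int wb^2d\mu=\Gamma_\mu(b)$. Let $\phi$ be bounded and locally Lipschitz. Theorem \ref{thm.upper} with $n=1$ and the Cauchy--Schwarz inequality give
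\[
\Var_\mu(\phi)\le\Gamma_\mu(|\phi'|)\le\iint K(x,y)\,\phi'(x)^2\,\frac{b(y)}{b(x)}\,dx\,dy=\int w\,\phi'^2\,d\mu .
\]
Let $\nu$ be the image of $\mu$ under $\omega(x)=\int_0^xw^{-1/2}$. The last inequality says that $\nu$ satisfies the Poincar\'e inequality with constant $1$. The transport map is $t=\omega^{-1}$, and $(t'\circ t^{-1})^2=w$.
\end{proof}

\subsection{Gaussian order statistics}

\begin{proof}[Proof of Theorem \ref{thm.order}]
Let $\Phi$ and $\varphi$ be the Gaussian distribution function and density. Put
\[
u=1-\Phi(x),\quad z=u(1-u),\quad \lambda=\log_2(1/z),\quad k'=n+1-k,\quad u_0=\frac k{n+1}.
\]
The standard Gaussian tail estimates give $\varphi(x)\asymp z\sqrt\lambda$. The profile of $X_{(k)}$ is $N_p=q^{1/p}$, where
\[
q(x)=\binom{n-1}{k-1}u^{k-1}(1-u)^{k'-1}=\frac{u^{k-1}(1-u)^{k'-1}}{n\,\mathrm B(k,k')}
\]
and $\mathrm B$ is the Beta function. By Stirling's formula, $q\le C/\sqrt k$ everywhere, and $q\asymp1/\sqrt k$ on
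\[
I=\Big\{x:\ u_0\Big(1-\frac1{2\sqrt k}\Big)\le u\le u_0\Big\}.
\]
On $I$ we have $\varphi\asymp u_0\sqrt L$, so $|I|\asymp(kL)^{-1/2}$. On $I\times I$ we have $K\asymp u_0$ and $\ell\asymp L$.

The density $nq\varphi$ of $X_{(k)}$ is log-concave, and it is at least $c\sqrt{kL}$ on $I$. A log-concave density with supremum $M$ has variance at most $C/M^2$ (cf. \cite{Bob}). Hence $\Var X_{(k)}\le C/(kL)$. Estimates of this order are known from \cite{BT}.

\smallskip
\emph{Lower bounds.} Integration over $I\times I$ gives
\[
n\Gamma_\mu(\sqrt q)\ge c\,n\,u_0\,k^{-1/2}(kL)^{-1}\asymp\frac1{\sqrt k\,L}.
\]
On $I$ we have $N_2/N_p\le(C\sqrt k)^{(2-p)/2}$. Therefore $N1_I$ satisfies \eqref{eq.hyp} for large $n$, and $N_p\ge cN_2$ on $I$ when $2-p\le1/\log(2k)$. By Theorem \ref{thm.lower},
\[
V_n(N)\ge c\,n\,\Theta_\mu(N1_I)\ge\frac c{\sqrt k\,L}\min\Big\{1,\frac L{\log(2k)}\Big\}\asymp\frac1{\sqrt k\,\log n},
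\]
since $L+\log(2k)=\log(2n+2)$.

\smallskip
\emph{Upper bounds.} For $a\in\{0,1\}$, let $M_a=\int\sqrt{nqz}\,\lambda^a\,dx$. Change the variable to $u$, and let $U$ have the Beta law with parameters $k/2$ and $k'/2$. Stirling's formula gives
\[
M_a\asymp\frac{\mathrm B(k/2,k'/2)}{\sqrt{\mathrm B(k,k')}}\,\E\big[\lambda(U)^{a-1/2}\big]\asymp k^{-1/4}\,\E\big[\lambda(U)^{a-1/2}\big].
\]
Since $\E U=u_0=e^{-L}$, Markov's inequality gives $\p(U>e^{-L/2})\le e^{-L/2}$. Thus $\E[\lambda(U)^{-1/2}]\le C/\sqrt L$. With $\psi$ the digamma function,
\[
\E\log\frac1{U(1-U)}=2\psi\big(\tfrac{n+1}2\big)-\psi\big(\tfrac k2\big)-\psi\big(\tfrac{k'}2\big)\le CL .
\]
It follows that $M_0\le Ck^{-1/4}L^{-1/2}$ and $M_1\le Ck^{-1/4}L^{1/2}$.

Since $K$ is a covariance, $K(x,y)\le\sqrt{z(x)z(y)}$. Therefore
\[
n\Theta_\mu(N)\le n\Gamma_\mu(\sqrt q)\le M_0^2\le\frac C{\sqrt k\,L}.
\]
With Proposition \ref{prop.transport}, this completes the proof of (1).

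The function $s\log(1/s)$ increases on $(0,1/4]$, so $2K\ell\le\sqrt{z(x)z(y)}\,(\lambda(x)+\lambda(y))$. Also $r=q^{-1/2}\ge ck^{1/4}$. For $k$ larger than a universal constant, \eqref{eq.two} gives
\[
n\Theta_\mu(N)\le\frac{CM_0M_1}{\log k}\le\frac C{\sqrt k\,\log k}.
\]
The last two displays imply $V_n(N)\le n\Theta_\mu(N)\le C/(\sqrt k\log n)$ for all $k$.
\end{proof}

\subsection{The median}

For the median, the obstruction remains for bounds that are monotone in the whole conditional law of $|\partial_if|$. It also remains for transports that act on blocks of up to $\sqrt n$ coordinates. Such a transport $T$ leads to the matrix weight $W=C_\nu\,(DT\,DT^{\mathsf T})\circ T^{-1}$.

\begin{prop}\label{prop.median}
Let $n$ be odd and large, and let $X$ have law $\gamma_n$.
\begin{enumerate}
\item There is a bounded Lipschitz $f$, with partial derivatives in $\{0,1\}$ almost everywhere, such that $\Var f(X)\ge c/(\sqrt n\log n)$ and
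\[
\p(\partial_if=1\mid X_i)\le\p(\partial_i\Med=1\mid X_i)\quad\text{for every }i .
\]
\item Let $W$ be a measurable field of positive semidefinite matrices such that $\Var f(X)\le\E\langle W\nabla f,\nabla f\rangle$ for all bounded Lipschitz $f$. If each entry $W_{ii}$ depends on at most $\sqrt n$ coordinates, then
\[
\E\langle W\nabla\Med,\nabla\Med\rangle\ge c/\sqrt n .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Put $\eta=n^{-1/2}$ and $h(x)=\min(\max(x,0),\eta)$. Condition on $X_i\in(0,\eta)$ and on at most $\sqrt n$ other coordinates. Then $X_i$ is the median exactly when a certain binomial variable takes a prescribed value. This variable has $n-O(\sqrt n)$ trials and success probability $1/2+O(\eta)$, and the value lies within $O(\sqrt n)$ of its mean. By Stirling's formula, the conditional probability is at least $c_0/\sqrt n$ for a universal $c_0>0$.

(1) Let $d$ be the least integer with $2^{1-d}\le c_0/\sqrt n$. Take $\lfloor n/d\rfloor$ disjoint blocks $B$ of size $d$, and let $f(x)=\sum_B\min_{j\in B}h(x_j)$. Up to a null set, $\partial_if=1$ requires that $x_i\in(0,\eta)$ and that the other coordinates in its block be positive. This gives the comparison of conditional probabilities. Each summand vanishes with probability at least $1/2$, so its variance is at least half its second moment. Since $d\asymp\log n$ and $d\eta\to0$,
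\[
\Var f(X)\ge\tfrac12\lfloor n/d\rfloor\,\eta^2\,(1-\Phi(\eta))^d\ge\frac c{\sqrt n\,\log n}.
\]

(2) For every choice of signs $s_i$, the function $\sum_is_ih(x_i)$ has variance at least $c$. Averaging the assumed inequality over the signs gives $\sum_i\E[W_{ii}1_{0<X_i<\eta}]\ge c$. Now condition on $X_i$ and on the coordinates that determine $W_{ii}$:
\[
\E\langle W\nabla\Med,\nabla\Med\rangle=\sum_i\E[W_{ii}1_{X_i=\Med}]\ge\frac{c_0}{\sqrt n}\sum_i\E[W_{ii}1_{0<X_i<\eta}].\qedhere
\]
\end{proof}

\subsection{Which measures allow a logarithmic gain}

For a Lipschitz function $f$, let $a_i$ and $b_i$ be the essential suprema, with respect to Lebesgue measure, of $N_1^{f,i}$ and $N_2^{f,i}$.

\begin{cor}\label{cor.moment}
Let $\mu$ have finite variance. There is a constant $C_\mu$ such that
\[
\Var_{\mu^n}(f)\le C_\mu\sum_{i:\,b_i>0}\frac{b_i^2}{1+\log(b_i/a_i)}
\]
for all $n$ and all bounded Lipschitz $f$ if and only if $\int x^2\log(1+|x|)\,d\mu<\infty$.
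\end{cor}

\begin{proof}
Consider the constant profile $N^r_p=r^{1-2/p}$, $r\ge1$. H\"older's inequality gives $N^{f,i}\le b_iN^r$ with $r=b_i/a_i$. Also, $b^2/(1+\log(b/a))$ is non-decreasing in both $a$ and $b$ on $0<a\le b$. By Theorem \ref{thm.upper} and Corollary \ref{cor.opt}, the inequality therefore holds if and only if $(1+\log r)\Theta_\mu(N^r)$ is bounded in $r$.

We have $\Theta_\mu(N^r)\le\iint K<\infty$. For $r>1$, the bounds $(2-p)/2\le2/p-1\le2-p$ give
\[
\frac12\iint K\ell\,(1-r^{-2/\ell})\le\Theta_\mu(N^r)\log r\le\iint K\ell .
\]
So the inequality holds if and only if $\iint K\ell<\infty$.

Translate $\mu$ so that $0$ is a median, and put $\tau=1-H$. The quadrant $x,y\ge0$ contributes an amount comparable to $\int_0^\infty y\,\tau(y)\log(2/\tau(y))\,dy$. The set of $y\ge2$ with $\tau(y)\le y^{-4}$ always contributes a finite amount. For the other large $y$, Chebyshev's inequality gives $\log(2/\tau(y))\asymp\log y$. The integral is thus finite exactly when $\int_0^\infty x^2\log(1+x)\,d\mu$ is. The negative quadrant is treated in the same way. In the two mixed quadrants $K$ is a product of tails, and their contribution is finite whenever the other two are.
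\end{proof}

\section{Remarks and comparison with existing literature}

\subsection{Weighted Poincar\'e inequalities}

The link between transport on the line and weighted Poincar\'e inequalities appears in the work of Gozlan \cite{Goz}. It was applied to superconcentration in \cite{Tan}, and related concentration inequalities are developed in \cite{Fre}. The weight in Proposition \ref{prop.transport} is not new. It comes from the variational formula of Chen and Wang \cite{CW}, and the argument through Hoeffding's kernel can be found in \cite{Sau}. We use it only to identify the best bound that \eqref{eq.tan} can give for a prescribed function of $n$ variables.

\subsection{Hypercontractive inequalities}

Cordero-Erausquin and Ledoux \cite{CEL} derive \eqref{eq.tal}, and its stronger Orlicz form, from a bound of the type $C\sum_i\int_1^2\|\partial_if\|_p^2\,dp$. Corollary \ref{cor.opt} applies to this bound, so Theorem \ref{thm.upper} is at least as strong as both forms, up to a constant. For a biased measure on $\{0,1\}$ and multi-affine $f$, \eqref{eq.two} gives Talagrand's discrete inequality \cite{Tal}.

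The use of binary digits goes back to Bourgain, Kahn, Kalai, Katznelson and Linial \cite{BKKKL}. Keller \cite{Kel} refined it for indicator functions with entropy-weighted influences, which underlie the results of \cite{KMS}. The factor $K\ell$ in \eqref{eq.theta} is a two-point analogue of his weight. For real-valued functions, the closest results that we know are those of Bena\"im and Rossignol \cite{BR}, who transport a Gaussian inequality, and of Damron, Hanson and Sosoe \cite{DHS}, who combine the binary encoding with entropy. Theorem \ref{thm.upper} differs in keeping the full dependence on the pair $(x,y)$, and this is what allows a converse for every profile.

The moment condition in Corollary \ref{cor.moment} is the one under which \cite{DHS} obtains a logarithmic gain in first-passage percolation. The corollary shows that it is necessary for the general inequality. It says nothing about necessity in that model.

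Theorem \ref{thm.lower} also gives a precise form to the suggestion in \cite[Section 4.2.2]{Tan} that hypercontractive bounds stop at $1/\log n$. For continuous $\mu$, every order statistic satisfies $\|\partial_if\|_p=n^{-1/p}$. The constant profile $N_p=n^{-1/p}$ satisfies \eqref{eq.hyp} for large $n$, and $n\Theta_\mu(N)\ge c\Var(X_1)/\log n$. So no variance bound that is monotone in the unconditional norms $\|\partial_if\|_p$, $1\le p\le2$, can do better for an order statistic. This includes the densities proportional to $e^{-|x|^\alpha/\alpha}$ with $\alpha>2$, for which \cite{Tan} obtains a smaller bound for the maximum.

\subsection{Converse results}

The products in Lemma \ref{lem.block} are real-valued relatives of the tribes of Ben-Or and Linial \cite{BL}. For Boolean functions on the discrete cube, a converse of Talagrand's inequality with prescribed bounds on the influences is given in \cite{KLSSS}. Theorem \ref{thm.lower} treats every measure on the line and every finite profile, but it takes them to be the same in all coordinates.

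Corollary \ref{cor.opt} does not cover arguments that use other information about $f$, such as higher moments, second derivatives or the size of discrete increments. The Efron--Stein argument of Boucheron and Thomas \cite{BT} is of the last kind. It uses the spacings between order statistics, and so avoids the loss in Theorem \ref{thm.order}.

\end{document}
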